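# Dimension-Free Diffusion Approximation of Ito Chains: Exact Rates and a Lower Bound Against All Lipschitz Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Ito chains with Lipschitz drift and mean-square Lipschitz noise that obeys the central limit theorem, at the classical rate in $\mathcal W_2$, at every frozen state. We find the exact order of the worst-case $\mathcal W_2$-distance between such a chain and its diffusion on a finite horizon, when constants may depend neither on the dimension nor on an ellipticity constant. For unbiased chains with stepsize $\eta$, it is $\eta^{1/4}$ in the Langevin scaling and $\eta^{5/6}$ in the scaling of Stochastic Gradient Descent (SGD). The hard chains depend on $\eta$ and have dimension polynomial in $1/\eta$. The second one is SGD on a finite sum of smooth, strongly convex losses. Changing the diffusion does not improve the exponents. For each $L\ge1$ and small $\eta$, every Ito diffusion on the same space with a deterministic start and $L$-Lipschitz coefficients has error at least $c/L$ times these rates, at a time of order $L^{-2}$.

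## 1 Introduction

A Markov chain with small steps is often studied through a diffusion with the same drift and covariance. Ustimenko and Beznosikov (2024) proposed a single model for the chains that arise in sampling, optimization and boosting, the Ito chain
$$X_{k+1}=X_k+\eta\big(b(X_k)+\delta_k\big)+\sqrt{\eta^{1+\gamma}}\,\big(F_k(X_k)+\zeta_k\big).\tag{1}$$
Here $X_k\in\mathbb R^d$ is the state, $\eta$ is the stepsize, $b$ is the drift, and the $F_k$ are i.i.d. centered random fields. The value $\gamma=0$ gives the Langevin scaling and $\gamma=1$ gives SGD. The terms $\delta_k$ and $\zeta_k$ are small errors in the drift and in the noise. In their notation, $F_k=\sigma\epsilon_k$ and $\zeta_k=\Delta_k\epsilon_k$. The associated diffusion is
$$\mathrm dZ_t=b(Z_t)\,\mathrm dt+\sqrt{\eta^\gamma}\,\sigma(Z_t)\,\mathrm dB_t,\qquad \sigma(x)=\big(\mathbb EF_0(x)F_0(x)^{\mathrm T}\big)^{1/2}.\tag{2}$$

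Their distinctive hypothesis is a central limit theorem (CLT) at frozen states: for each $x$, the sums $F_0(x)+\dots+F_{S-1}(x)$ stay within a bounded $\mathcal W_2$-distance of Gaussian vectors. If this rate passed to the chain without loss, the error would be of order $\eta^{(1+\gamma)/2}$. Their bounds are weaker, and the constants depend on $d$ and on a lower bound $\sigma_0$ for $\sigma$. In the intended applications, $d$ may exceed the number of steps and the noise may be degenerate. We therefore ask how much of the gap can be closed by a bound that is free of $d$ and $\sigma_0$.

### 1.1 Our Contribution and Related Works

Our contribution has three parts: the exact dimension-free rate, a lower bound that applies to every Lipschitz diffusion, and the coupling behind that bound.

• **Exact rates.** Under Assumption 1, the errors $\delta_k,\zeta_k$ have effect $\eta^\alpha$ and the frozen CLT has constant of order $\eta^{\beta/2}$. We prove that the worst error on $[0,1]$, over all dimensions, has order
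$$\eta^{\min\{\alpha,\ \theta_*,\ 1\}},\qquad \theta_*=\frac{1+\beta}{4}\ \text{ for }\gamma=0,\qquad \theta_*=\frac{5+2\beta}{6}\ \text{ for }\gamma=1.\tag{3}$$

Table 1: Exponents of $\eta$ for non-Gaussian noise. Each earlier result has its own hypotheses and constants.

| Case | Other upper bounds | Ustimenko and Beznosikov, Theorem 2 | Exact dimension-free exponent |
|---|---|---|---|
| Langevin, $\beta=0$, no bias | $1/8$ in $\mathcal W_1$ (Cheng et al., 2020) | $1/8$ | $1/4$ |
| Langevin, $\beta=1$, $\alpha=1/2$ | | $1/4$ | $1/2$ |
| SGD, $\beta=0$, no bias | $1/2$ up to a logarithm (Fontaine et al., 2021) | $5/8$ | $5/6$ |

*Upper bounds.* Coupling over windows of steps is the method of Cheng et al. (2020) and of Ustimenko and Beznosikov. For $\gamma=0$, the exponent $\theta_*$ already appears in Corollary 1 of the latter paper, and their transport-entropy step then halves it. We avoid that step, and we treat the drift more carefully to reach $5/6$.

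*Constants that depend on the dimension.* Faster rates are known when such constants are allowed. Cheng et al. (2019) obtain $\eta^{1/2}$ for invariant laws of smooth, strongly convex Langevin-type chains, and Seo (2026) gives sharp Gaussian approximations of stationary SGD. See also Konakov et al. (2026) for noise with a smooth density. Our lower bound says nothing about fixed $d$. It shows that, under Assumption 1, every exponent above $\theta_*$ must be paid for in the dimension.

• **No other Lipschitz diffusion is better.** Suppose $\gamma=1$ or $\beta<1$. Then the lower bound $\eta^{\theta_*}$ holds against every Lipschitz diffusion with a deterministic start, even if its coefficients depend on time, on $\eta$ and on the chain (Theorem 4(b)). This includes the second-order stochastic modified equation of Li et al. (2019).

*Earlier lower bounds.* Zhai (2018) bounds the distance from a lattice sum to a Gaussian, and Fang et al. (2026) study dimension-free rates for independent sums. Flint and Lyons (2015), following Davie, show that the Gaussian Euler scheme has order only $1/2$ for a degenerate equation. Li et al. (2024) show that Ornstein–Uhlenbeck processes cannot always match SGD exactly. We know of no earlier quantitative bound against all Lipschitz diffusions.

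• **A slow rotation of a diffusion.** Suppose the law of a Lipschitz diffusion is concentrated near a low-dimensional subspace. Theorem 2 joins it, by a short path of copies, to a copy that shares little information with it. A law on a lattice admits no such path. The Gaussian rotation is that of Maurey and Pisier (Pisier, 1986), and the last step is the usual argument that a snowflake metric has no rectifiable curves. Salmona et al. (2022) give a related obstruction for Lipschitz images of a Gaussian. The new ingredient is a rotation whose slow directions are chosen along the trajectory.

## 2 Problem Setup and Assumptions

We take $X_0=Z_0=x_0$, $\eta\in(0,1]$ and $\gamma\in\{0,1\}$. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $\operatorname{Var}X=\operatorname{sd}(X)^2=\|X-\mathbb EX\|^2$. The distance between the laws of $X$ and $Z$ is $\mathcal W_2(X,Z)$, and their mutual information is $\mathcal I(X;Z)$. The quality of the frozen CLT is measured by
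$$\varkappa(S)=\sup_x\max_{j\le S}\ \mathcal W_2\Big(\sum_{k<j}F_k(x),\ \mathcal N\big(0,j\sigma^2(x)\big)\Big).$$

**Assumption 1.** The chain and the noise are adapted to a filtration $(\mathcal F_k)$: the field $F_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. There are $M\ge1$, $\alpha>0$ and $\beta\in[0,1]$ such that:

• the drift $b$ is $M$-Lipschitz, and $|b(0)|,|x_0|\le M$;

• the noise satisfies $\mathbb EF_0(x)=0$, $\|F_0(x)\|\le M$ and $\|F_0(x)-F_0(x')\|\le M|x-x'|$;

• $\delta_k$ is $\mathcal F_k$-measurable, $\mathbb E[\zeta_k|\mathcal F_k]=0$, and $\|\delta_k\|^2+\eta^\gamma\|\zeta_k\|^2\le M^2\eta^{2\alpha}(1+\|X_k\|^2)$;

• the frozen CLT holds: $\varkappa(S)\le M\eta^{\beta/2}$ for all $S\ge1$.

The assumption of Ustimenko and Beznosikov imposes the CLT on $\epsilon_k=\sigma^{-1}F_k$, with a constant $M_\epsilon$, and requires $\sigma_0\mathrm{Id}\preceq\sigma\preceq\sigma_1\mathrm{Id}$. It gives the last item with constant $\sigma_1M_\epsilon$. Our form also makes sense for singular $\sigma$. Corollary 1 returns to their form.

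A chain is *unbiased* if $\delta_k=\zeta_k=0$. An *$L$-diffusion* is a solution of
$$\mathrm d\tilde Z_t=\tilde b(t,\tilde Z_t)\,\mathrm dt+\tilde\sigma(t,\tilde Z_t)\,\mathrm dB_t$$
in $\mathbb R^d$ with a deterministic initial point. The Brownian motion has any finite dimension. The coefficients are Borel, $L$-Lipschitz in space, and bounded in $t$ at the origin.

## 3 Main Results

### 3.1 Upper Bound by Window Coupling

During a window of $S$ steps, the state moves a distance of order at most
$$\ell=(S\eta)^{(1+\gamma)/2}.$$
Freezing the noise over the window costs $\ell$, and replacing it by a Gaussian costs $\varkappa(S)/\sqrt S$.

**Theorem 1.** *Let the first three items of Assumption 1 hold. For every integer $1\le S\le1/\eta$ and every $T>0$,*
$$\max_{k\eta\le T}\mathcal W_2(X_k,Z_{k\eta})\le C\Big[\eta^\alpha+\eta^{\gamma/2}\Big(\frac{\varkappa(S)}{\sqrt S}+\ell+\sqrt\eta\Big)\Big],$$
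*where $C$ depends only on $M$ and $T$.*

The cost $\ell$ might look like an artifact of freezing. The next three subsections show that it is real.

### 3.2 Slow Rotation of a Diffusion

Rotating the driving Brownian motion into an independent one joins a diffusion to an independent copy. The length of this path is comparable to the standard deviation of the whole state. That is too long for us, because a few coordinates may fluctuate much more than the others. We shorten the path by almost keeping a few Gaussian coordinates in each of $K$ time intervals.

**Theorem 2.** *Let $\mathsf Z=(U,V)\in\mathbb R^q\times\mathbb R^p$ be the value at time $1$ of a $\frac1{10}$-diffusion, and let $K\ge1$ be an integer. There are random vectors $\mathsf Z^\tau$, $\tau\in[0,\pi/2]$, each distributed as $\mathsf Z$, such that*
$$\|\mathsf Z^\tau-\mathsf Z^{\tau'}\|^2\le C|\tau-\tau'|^2\Big(\operatorname{Var}V+\frac{\operatorname{Var}\mathsf Z}{K}\Big),\qquad \mathcal I(\mathsf Z^0;\mathsf Z^{\pi/2})\le\frac q2K\log K.$$
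*The constant $C$ is absolute.*

### 3.3 Distance from Lattice Laws

Write $|y|_0$ for the number of nonzero coordinates of $y$. Call a random vector *sign-symmetric* if changing the sign of any one coordinate preserves its law. On $\mathbb Z^p$ we have $|y|_1\le|y|^2$. Hence many small Euclidean steps add up to a small $\ell_1$-distance, which is too little to forget many independent signs.

**Lemma 1.** *There is an absolute $c_0>0$ with the following property. Let $(W,Y)$ take values in $\mathbb R^q\times\mathbb Z^p$, with $Y$ sign-symmetric. Suppose that for some $r,n>0$ and some integer $K\ge1$,*
$$\|Y\|^2\le n,\qquad\mathbb E|Y|_0\ge n/4,\qquad\operatorname{Var}W\le Kr^2n,\qquad qK\log K\le n/8.$$
*Then every $\frac1{10}$-diffusion satisfies $\mathcal W_2\big((W,rY),\tilde Z_1\big)\ge c_0r\sqrt n$.*

### 3.4 The Hard Chain

The state is $x=(w,y)$. The first part selects a cell of side $\ell$, and each cell owns $4S$ coordinates of $y$. Every step adds a random sign to one coordinate of the current cell. At a frozen state these coordinates fill up, and the CLT holds. The chain, however, spends only about $S$ steps in each cell. For $\gamma=1$ the drift moves it on. For $\gamma=0$ a three-dimensional Gaussian walk does so.

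Fix $\rho\in(0,1/100]$ and an integer $S\in[1/\rho,1/\eta]$. Put
$$q=3-2\gamma,\qquad m=4S,\qquad J=\lceil1/(\rho\ell)\rceil,\qquad\mathcal J=\{-J,\dots,J\}^q,$$
and let $w\in\mathbb R^q$ and $y\in\mathbb R^{\mathcal J}\otimes\mathbb R^m$. Take a smooth $\phi:\mathbb R^q\to[0,1]$ that is supported in $(-\frac12,\frac12)^q$ and equals $1$ on $[-\frac12+\rho,\frac12-\rho]^q$. Define
$$\Theta(w)=\big(\phi(w-j)\big)_{j\in\mathcal J},\qquad g_i(w,y)=\Big\langle\Theta(w/\ell)\otimes e_i,\ \frac{y}{\sqrt{1+|y|^2/\ell^2}}\Big\rangle,\qquad i\le m.$$
Let $\xi_k$ be uniform signs, $I_k$ uniform indices in $\{1,\dots,m\}$, and $G_k$ standard Gaussian vectors in $\mathbb R^q$, all independent. The chain is unbiased, starts at $0$, and has
$$b(x)=\begin{cases}-\rho x,&\gamma=0,\\(1,0)-\rho x,&\gamma=1,\end{cases}\qquad F_k(x)=s\,\xi_k\nabla g_{I_k}(x)+(1-\gamma)(G_k,0),\tag{4}$$
where $s=c_\rho\ell$. We write $r=s\sqrt{\eta^{1+\gamma}}$ for the size of one jump.

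**Lemma 2.** *If $c_\rho>0$ is small enough, depending only on $\rho$, the following hold.*

*(i) The chain satisfies the first three items of Assumption 1 with $M=2$, and $\varkappa(j)\le\ell\sqrt{\min\{j,S\}}$ for all $j$. Both $b$ and $\sigma$ are $\rho$-Lipschitz.*

*(ii) For $\gamma=1$, it is SGD with uniform sampling from $8S$ losses. Their Hessians lie between $\frac\rho2\mathrm{Id}$ and $\frac{3\rho}2\mathrm{Id}$, and their mean is quadratic.*

*(iii) For $1\le n\le1/\eta$, there are a random vector $W_n$ and a sign-symmetric integer vector $Y$ with*
$$\|Y\|^2\le n,\quad\mathbb E|Y|_0\ge n/4,\quad\operatorname{Var}W_n\le3(1-\gamma)n\eta,\quad\|X_n-(W_n,rY)\|^2\le51\rho\,r^2n.$$

From now on $\rho=\min\{1/100,\ c_0^2/204\}$, so $\rho$ and $c_\rho$ are absolute constants. The dimension is $O(1/\eta)$ for $\gamma=1$ and $O(\eta^{-3/2})$ for $\gamma=0$.

**Theorem 3.** *There is an absolute $c>0$ such that the following holds for the chain (4). Let $n\ge1$ and $n\eta\le\min\{1,(10L)^{-2}\}$. If $\gamma=0$, assume also that $n\ge c^{-1}\ell^{-2}\log(2/\ell)$. Then every $L$-diffusion satisfies*
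$$\mathcal W_2(X_n,\tilde Z_{n\eta})\ge c\,\sqrt{n\eta}\ \eta^{\gamma/2}\,\ell.$$

### 3.5 Final Result

We now choose the same window in Theorems 1 and 3:
$$S=\big\lfloor\eta^{-(1+\gamma-\beta)/(2+\gamma)}\big\rfloor.\tag{5}$$
Then $\ell\sqrt S\le\eta^{\beta/2}$. Both $\eta^{\gamma/2}\ell$ and $\eta^{(\gamma+\beta)/2}/\sqrt S$ have order $\eta^{\theta_*}$, with $\theta_*$ as in (3).

**Theorem 4.** *Let $\gamma\in\{0,1\}$, $\alpha>0$, $\beta\in[0,1]$ and $M\ge2$.*

*(a) For $\eta\le\eta_0(\beta)$,*
$$c\,\eta^{\min\{\alpha,\theta_*,1\}}\le\sup\ \max_{k\eta\le1}\mathcal W_2(X_k,Z_{k\eta})\le C\,\eta^{\min\{\alpha,\theta_*,1\}}.$$
*The supremum is over all dimensions and all chains satisfying Assumption 1. The constant $c>0$ is absolute, and $C$ depends only on $M$.*

*(b) Suppose $\gamma=1$ or $\beta<1$. Let $L\ge1/10$, $\eta\le\eta_0(\beta,L)$ and $n=\lfloor1/(100L^2\eta)\rfloor$. The chain (4) with the window (5) satisfies Assumption 1, and every $L$-diffusion has*
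$$\mathcal W_2(X_n,\tilde Z_{n\eta})\ge c\,\eta^{\theta_*}/L.$$

The lower bound for the diffusion (2) does not rely on our reformulation of the CLT hypothesis.

**Corollary 1.** *Suppose $\gamma=1$ or $\beta<1$. For small $\eta$, there is an unbiased chain with $\mathcal W_2(X_n,Z_{n\eta})\ge c\eta^{\theta_*}$ at $n=\lfloor1/\eta\rfloor$ that satisfies Assumption 1 of Ustimenko and Beznosikov as stated, with $\sigma_0>0$. Its Lipschitz constant $M_0$ and the quantities $\sigma_1M_\epsilon$, $\sup_x\operatorname{Tr}\sigma^2(x)$ and $|b(0)|$ are bounded by an absolute constant. The quantities $d$, $1/\sigma_0$ and $M_\epsilon$ grow as $\eta\to0$.*

In infinite dimension, the coefficients need not depend on the stepsize.

**Corollary 2.** *For each $\gamma$, there is one pair $(b,F)$ on a separable Hilbert space that satisfies Assumption 1 with $\beta=0$ and $M=3$, and for which*
$$\frac{c\,\eta^{\theta_*}}{\log(1/\eta)}\le\max_{k\eta\le1}\mathcal W_2(X_k,Z_{k\eta})\le C\eta^{\theta_*}$$
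*at all small dyadic stepsizes. The chain is unbiased.*

## 4 Conclusion

A CLT at each frozen state does not pass to an Ito chain at the same rate, uniformly in the dimension. The noise can turn to new coordinates in every window, and the resulting loss is the one that window coupling pays. For $\beta=0$, the dimension-free exponents are $1/4$ and $5/6$, and no Lipschitz diffusion with a deterministic start improves them.

In two regimes we have the exact rate for the diffusion (2) but not for the best Lipschitz diffusion. These are $\gamma=0$ with $\beta=1$, and $\gamma=1$ with $\beta>1/2$.

## A Preliminaries

We use gluing and measurable selection of optimal couplings (Villani, 2009, Chapters 1 and 5), the data processing inequality, and the following facts.

**Statement 1** (Araki and Yamagami, 1981). Hilbert–Schmidt operators satisfy $|(A^*A)^{1/2}-(A'^*A')^{1/2}|\le\sqrt2\,|A-A'|$. Applying this to the maps $u\mapsto\langle u,F_0(x)\rangle\in L^2(\mathbb P)$ gives
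$$|\sigma(x)-\sigma(x')|\le\sqrt2\,\|F_0(x)-F_0(x')\|.$$

**Statement 2** (Rio, 2009). A sum of $N$ independent uniform signs is within $\mathcal W_2$-distance $C$ of $\mathcal N(0,N)$, with $C$ absolute.

**Statement 3** (Janson, 1997, Chapter 4). Let $B,\tilde B$ be jointly Gaussian Brownian motions whose Wiener integrals satisfy $\mathbb E[B(h)\tilde B(h')]=\langle h,Th'\rangle$. If $f\in L^2$ has Wiener chaos components $f_k$, then $\mathbb E\langle f(B),f(\tilde B)\rangle=\sum_k\langle f_k,T^{\otimes k}f_k\rangle$. Consequently, if $T$ is symmetric and $T\succeq t\,\mathrm{Id}$ with $t\ge0$, then $\|f(B)-f(\tilde B)\|$ is at most its value for $T=t\,\mathrm{Id}$.

**Statement 4** (Donsker–Varadhan inequality). For integrable $g(Y,Y')$, we have $\mathbb Eg(Y,Y')\le\mathcal I(Y;Y')+\log\mathbb E_\otimes e^{g}$. Here $\mathbb E_\otimes$ is taken under the product of the marginals.

**Statement 5** (the mean-square recursion of Milstein, 1995). Let $D'=D+g+e$ with $D$ measurable with respect to $\mathcal G$. Suppose $\mathbb E[|g|^2|\mathcal G]\le Ch|D|^2$ and $|\mathbb E[g|\mathcal G]|\le Ch|D|$. Expanding the square gives
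$$\|D'\|^2\le\big(1+(4C+1)h\big)\|D\|^2+2\|e\|^2+h^{-1}\|\mathbb E[e|\mathcal G]\|^2.$$

## B Missing Proofs

### B.1 Proof of Theorem 1

Constants here depend only on $M$ and $T$. Put
$$\nu=\eta^{\gamma/2},\qquad h=S\eta,\qquad\langle x\rangle=1+|x|,\qquad\mathcal E=\nu\big(\varkappa(S)/\sqrt S+\ell+\sqrt\eta\big).$$
Note that $h\le\ell$ and $\nu\sqrt h\le\ell$. By Gronwall's inequality, $\|X_k\|\le C$ for $k\eta\le T$.

*Removing the bias.* Run the unbiased chain with the same $F_k$. Apply Statement 5 at each step, with $\eta$ in place of $h$ and $e=\eta\delta_k+\nu\sqrt\eta\,\zeta_k$. The two chains stay within $C\eta^\alpha$ of each other. So we may assume that the chain is unbiased.

*One window.* Start both processes at $x$. For $j\le S$ and $t\le h$, the usual moment bounds give
$$\|X_j-x\|+\|Z_t-x\|\le C\langle x\rangle\ell,\qquad\|Z_t-Z_{\lfloor t/\eta\rfloor\eta}\|\le C\langle x\rangle\nu\sqrt\eta.$$
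Comparison with the noiseless dynamics gives $\operatorname{sd}(X_j)+\operatorname{sd}(Z_t)\le C\nu\sqrt h$.

Let $\omega_j=\mathcal W_2(X_j,Z_{j\eta})$. For a fixed $j$, couple the fields and the Brownian motion so that
$$\Big\|\sqrt\eta\sum_{i<j}F_i(x)-\sigma(x)B_{j\eta}\Big\|\le\sqrt\eta\,\varkappa(S).$$
By orthogonality of martingale increments and Statement 1,
$$\Big\|\sqrt\eta\sum_{i<j}\big(F_i(X_i)-F_i(x)\big)\Big\|+\Big\|\int_0^{j\eta}\big(\sigma(Z_t)-\sigma(x)\big)\mathrm dB_t\Big\|\le C\langle x\rangle\sqrt h\,\ell.$$
Each of these two norms involves only one of the processes, so the coupling does not affect it.

It remains to bound $D_j=\eta\sum_{i<j}b(X_i)-\int_0^{j\eta}b(Z_t)\,\mathrm dt$. Since $b$ is Lipschitz, $\operatorname{sd}(D_j)\le Ch\nu\sqrt h\le C\nu\sqrt h\,\ell$. The mean depends only on the marginal laws, so
$$|\mathbb ED_j|\le M\eta\sum_{i<j}\omega_i+C\langle x\rangle h\nu\sqrt\eta.$$
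Altogether, $\omega_j\le M\eta\sum_{i<j}\omega_i+C\langle x\rangle\sqrt h\,\mathcal E$. Gronwall's inequality and the identity $\mathbb EX_j-\mathbb EZ_{j\eta}=\mathbb ED_j$ yield
$$\omega_j\le C\langle x\rangle\sqrt h\,\mathcal E,\qquad|\mathbb EX_j-\mathbb EZ_{j\eta}|\le C\langle x\rangle h\,\mathcal E\qquad(j\le S).\tag{6}$$

*Joining the windows.* Let $(X,Z)$ be coupled at the start of a window of at most $S$ steps. Given $(X,Z)$, run the chain and the diffusion from $X$, and couple their endpoints $X'$ and $Z''$ optimally. Let $Z'$ be the endpoint of the diffusion started at $Z$ and driven by the same Brownian motion as $Z''$.

Apply Statement 5 with $D=X-Z$, $e=X'-Z''$ and $g=Z''-Z'-D$. The conditions on $g$ hold because $b$ and $\sigma$ are Lipschitz. By (6),
$$\|X'-Z'\|^2\le(1+Ch)\|X-Z\|^2+Ch\,\mathcal E^2.$$
Iterating over at most $T/h+1$ windows proves the theorem. ∎

### B.2 Proof of Theorem 2

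In this proof $Z_t$ denotes the given $\frac1{10}$-diffusion, so $\mathsf Z=Z_1$. Put $H=1/K$ and $t_i=iH$, and let $B'$ be an independent copy of $B$.

*Step 1: one interval.* Consider any time interval of length $H\le1$. For adapted processes $z_t,z'_t$, the Ito isometry gives
$$\Big\|\int\big(\tilde b(t,z_t)-\tilde b(t,z'_t)\big)\mathrm dt+\int\big(\tilde\sigma(t,z_t)-\tilde\sigma(t,z'_t)\big)\mathrm dB_t\Big\|\le\tfrac15\sqrt H\sup_t\|z_t-z'_t\|.\tag{7}$$
The same bound holds on initial subintervals.

Let $\Phi(z,B)$ be the endpoint of the solution started at $z$. By (7), solutions started at $z$ and $z'$ stay within $\frac54|z-z'|$ in $L^2$. Hence $\Delta=\Phi(z,B)-\Phi(z',B)-(z-z')$ satisfies
$$\|\Delta\|\le\tfrac14\sqrt H\,|z-z'|,\qquad|\mathbb E\Delta|\le\tfrac18H|z-z'|.\tag{8}$$

Let $\bar z_t$ solve $\dot{\bar z}=\tilde b(t,\bar z)$ from $z$, with endpoint $\bar z_+$. Write
$$\Phi(z,B)=\bar z_++A(z)B+R(z,B),\qquad A(z)B=\int\tilde\sigma(t,\bar z_t)\,\mathrm dB_t.$$
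We regard $A(z)$ as a Hilbert–Schmidt operator on the $L^2$ space of the interval, so that $\|A(z)B\|=|A(z)|$. Let $R_t$ be the corresponding remainder at time $t$. By (7), $\sup\|R_t\|\le\frac15\sqrt H\,(|A(z)|+\sup\|R_t\|)$. Together with the stability of the ordinary differential equation, this gives
$$\|R(z,B)\|\le\tfrac14\sqrt H\,|A(z)|,\qquad|A(z)-A(z')|\le\sqrt H\,|z-z'|.\tag{9}$$
It also gives $\|Z_t-\bar z_t\|\le\frac54|A(z)|$.

Now let $\hat B=B\cos\tau+B'\sin\tau$, with solution $\hat Z_t$ from $z$ and remainder $\hat R_t$. The process $B-\hat B$ is a Brownian motion multiplied by a factor at most $|\tau|$. The difference $R_t-\hat R_t$ equals the expression in (7) for $Z$ and $\hat Z$, plus
$$\int\big(\tilde\sigma(t,\hat Z_t)-\tilde\sigma(t,\bar z_t)\big)\,\mathrm d(B-\hat B)_t.$$
With $\varrho=\sup\|R_t-\hat R_t\|$, we obtain
$$\varrho\le\tfrac15\sqrt H\big(|\tau||A(z)|+\varrho\big)+\tfrac18\sqrt H\,|\tau||A(z)|.$$
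Therefore
$$\|R(z,B)-R(z,\hat B)\|\le\tfrac12\sqrt H\,|\tau|\,|A(z)|.\tag{10}$$

*Step 2: variance bounds.* Use the subscript $i$ for objects on $[t_i,t_{i+1}]$. Let $P_i(z)$ be the orthogonal projection onto the span of the first $q$ rows of $A_i(z)$. It has rank at most $q$, and the first $q$ rows of $A_i(z)P_i^\perp(z)$ vanish. We claim that
$$\sum_i\mathbb E|A_i(Z_{t_i})|^2\le4\operatorname{Var}\mathsf Z,\qquad\sum_i\mathbb E|(A_iP_i^\perp)(Z_{t_i})|^2\le3\operatorname{Var}V+H\operatorname{Var}\mathsf Z.\tag{11}$$

Let $u_t(z)$ be the mean at time $1$ of the solution started at $z$ at time $t$. Let $v_t$ consist of its last $p$ coordinates. By (8) on $[t,1]$, the map $z\mapsto u_t(z)-z$ is $\frac18$-Lipschitz. Both $u_t(Z_t)$ and $v_t(Z_t)$ are martingales. Hence $\operatorname{Var}\mathsf Z$ and $\operatorname{Var}V$ are the sums of the expected conditional variances of their increments.

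Fix $i$ and $z$, and omit them from the notation, with $u=u_{t_{i+1}}$ and $v=v_{t_{i+1}}$. Variance is half the mean squared distance between two independent copies. So (9) gives
$$\operatorname{sd}u(\Phi)\ge\tfrac78\operatorname{sd}\Phi\ge\tfrac78\cdot\tfrac34|A|\ge\tfrac12|A|,$$
which proves the first bound in (11).

For the second, condition on $APB$. The independent vector $AP^\perp B$ lies in $\{0\}\times\mathbb R^p$. Along these directions, $v$ multiplies distances by at least $\frac78$. Thus $\operatorname{sd}v(\bar z_++AB)\ge\frac78|AP^\perp|$. Since $v$ is $\frac98$-Lipschitz, (9) gives
$$|AP^\perp|\le\tfrac87\operatorname{sd}v(\Phi)+\tfrac9{28}\sqrt H\,|A|.$$
Squaring, summing and using the first bound proves the second.

*Step 3: the rotation.* Let $Z^0$ be the solution driven by $B$. On the $i$-th interval, put
$$P_i=P_i(Z^0_{t_i}),\qquad\Lambda_i=P_i^\perp+\sqrt H\,P_i,\qquad B^\tau=\cos(\tau\Lambda_i)B+\sin(\tau\Lambda_i)B'.$$
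The operators act on the test functions of the Wiener integrals. Let $\mathcal G_i$ be generated by $B$ and $B'$ up to time $t_i$. Given $\mathcal G_i$, the operator $\Lambda_i$ is fixed and $B^\tau$ is a Brownian motion on the interval. So $B^\tau$ is a Brownian motion on $[0,1]$.

Define $Z^\tau_{t_{i+1}}=\Phi_i(Z^\tau_{t_i},B^\tau)$ from the same initial point, and put $\mathsf Z^\tau=Z^\tau_1$. This vector has the law of $\mathsf Z$.

Given $\mathcal G_i$, the cross-covariance of $B^\tau$ and $B^{\tau'}$ is
$$\cos\big((\tau-\tau')\Lambda_i\big)\succeq\cos(\tau-\tau')\,\mathrm{Id}\succeq0.$$
By Statement 3, the bound (10) holds for this pair, with $|\tau-\tau'|$ in place of $|\tau|$. The linear part satisfies $\|AB^\tau-AB^{\tau'}\|\le|\tau-\tau'|\,|A\Lambda_i|$.

Set $e_i=\Phi_i(Z^{\tau'}_{t_i},B^\tau)-\Phi_i(Z^{\tau'}_{t_i},B^{\tau'})$. Then $\mathbb E[e_i|\mathcal G_i]=0$. The last two estimates and the Lipschitz bound in (9) give
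$$\mathbb E\big[|e_i|^2\big|\mathcal G_i\big]^{1/2}\le|\tau-\tau'|\Big(|A_i(Z^0_{t_i})P_i^\perp|+\tfrac32\sqrt H\,|A_i(Z^0_{t_i})|+\tfrac52\sqrt H\,|Z^{\tau'}_{t_i}-Z^0_{t_i}|\Big).$$
Apply Statement 5 to $D=Z^\tau_{t_i}-Z^{\tau'}_{t_i}$, with $e=e_i$ and with $g$ controlled by (8). Put $\mathcal V=\operatorname{Var}V+H\operatorname{Var}\mathsf Z$. By (11),
$$\max_i\|Z^\tau_{t_i}-Z^{\tau'}_{t_i}\|^2\le C\sum_i\|e_i\|^2\le C|\tau-\tau'|^2\Big(\mathcal V+\max_i\|Z^{\tau'}_{t_i}-Z^0_{t_i}\|^2\Big).$$
Taking $\tau'=0$ shows that $\max_i\|Z^\tau_{t_i}-Z^0_{t_i}\|^2\le C\mathcal V$ for every $\tau$. Substituting this back proves the first assertion of the theorem.

*Step 4: information.* Put $\psi=\frac\pi2\sqrt H$. Given all of $B$, the increments of $B^{\pi/2}$ on different intervals are independent. On each interval, their law differs from Wiener measure in at most $q$ orthonormal coordinates.

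In each such coordinate the law is $\mathcal N(G\cos\psi,\sin^2\psi)$, where $G$ is the corresponding coordinate of $B$. Since $P_i$ is $\mathcal G_i$-measurable, $G$ is standard normal given $\mathcal G_i$. The expected relative entropy with respect to $\mathcal N(0,1)$ is therefore
$$\tfrac12\big(\cos^2\psi+\sin^2\psi-1\big)-\log\sin\psi\le\tfrac12\log K,$$
where we used $\sin\psi\ge\sqrt H$.

The unconditional law of $B^{\pi/2}$ is Wiener measure. Hence $\mathcal I(B;B^{\pi/2})\le\frac q2K\log K$. Finally, $\mathsf Z^0$ is a function of $B$ and $\mathsf Z^{\pi/2}$ is a function of $B^{\pi/2}$, so data processing completes the proof. ∎

### B.3 Proof of Lemma 1

Dilations preserve Lipschitz constants, so we may take $r=1$. Write $\mathsf Z=\tilde Z_1=(U,V)$ and $\mathcal W_2((W,Y),\mathsf Z)=\varepsilon\sqrt n$. We may assume $\varepsilon\le1$. Then $\operatorname{Var}V\le4n$ and $\operatorname{Var}\mathsf Z\le9Kn$. Theorem 2 gives copies $\mathsf Z^\tau=(U^\tau,V^\tau)$ with
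$$\|V^\tau-V^{\tau'}\|\le C|\tau-\tau'|\sqrt n,\qquad\mathcal I(\mathsf Z^0;\mathsf Z^{\pi/2})\le n/16.$$
Draw $(W,Y)$ optimally coupled with $\mathsf Z^0$, and conditionally independent of the other copies given $\mathsf Z^0$.

Fix an integer $N\ge1$. For $0\le j\le N$, let $Y^j$ be $V^{\pi j/(2N)}$ rounded to the nearest point of $\mathbb Z^p$. Each rounding error has norm at most $\varepsilon\sqrt n$, because $V$ can be coupled that closely to a lattice vector. Thus, with $C_1$ absolute,
$$\|Y-Y^0\|\le2\varepsilon\sqrt n,\qquad\|Y^j-Y^{j+1}\|\le(2\varepsilon+C_1/N)\sqrt n.$$
Since $|y|_1\le|y|^2$ on $\mathbb Z^p$, the triangle inequality in $\ell_1$ gives
$$\mathbb E|Y-Y^N|_1\le n\big((8N+4)\varepsilon^2+2C_1^2/N\big).\tag{12}$$

For the opposite bound, use Statement 4 with $g(y,y')=\frac12|y|_0-|y-y'|_1$. For $a\ge1$ and real $t$,
$$\tfrac12\big(e^{-|a-t|}+e^{-|a+t|}\big)\le\tfrac12(1+e^{-2})\le e^{-1/2}.$$
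Given the absolute values of the coordinates of $Y$, the signs of the nonzero ones are independent and uniform. Hence $\mathbb E_\otimes e^g\le1$. By data processing, $\mathcal I(Y;Y^N)\le n/16$. It follows that
$$\mathbb E|Y-Y^N|_1\ge\tfrac12\mathbb E|Y|_0-\mathcal I(Y;Y^N)\ge n/16.$$
Choose $N=\lceil64C_1^2\rceil$. Comparison with (12) gives $\varepsilon^2\ge1/(32(8N+4))$. ∎

### B.4 Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** The coordinates of $\Theta$ have disjoint supports. So $|\Theta|\le1$, and its first two derivatives are bounded in terms of $\rho$. The map $y\mapsto y/\sqrt{1+|y|^2}$ and its first two derivatives are bounded in operator norm by an absolute constant. After rescaling by $\ell$, there is $C_\rho\ge2$ such that for every unit vector $u\in\mathbb R^m$,
$$\Big|\sum_iu_i\nabla g_i\Big|\le C_\rho,\qquad\Big|\sum_iu_i\nabla^2g_i\Big|_{\rm op}\le\frac{C_\rho}{\ell}.\tag{13}$$
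Moreover, $\nabla g_i(w,0)=(0,\Theta(w/\ell)\otimes e_i)$. We require $c_\rho\le\rho/C_\rho^2$.

*Parts (i) and (ii).* By (13), $F_k$ is $\frac\rho2$-Lipschitz and $\|F_k(x)\|^2\le4$. Statement 1 shows that $\sigma$ is $\rho$-Lipschitz. For $\gamma=1$, the chain is SGD for the losses
$$\tfrac\rho2|x|^2-w-s\,\xi\,g_i(x),\qquad\xi=\pm1,\quad i\le m,$$
which proves (ii).

For the frozen CLT, we first show that
$$\mathcal W_2\Big(\sum_{k<j}\xi_ke_{I_k},\ \mathcal N\big(0,\tfrac jm\mathrm{Id}\big)\Big)\le C\sqrt{\min\{j,m\}}.\tag{14}$$
The bound $2\sqrt j$ is immediate. For the other bound, let $N_i$ count the indices $k<j$ with $I_k=i$. Given these counts, Statement 2 couples the coordinates with $\sqrt{N_i}\,G'_i$, where the $G'_i$ are independent standard normals. The total squared cost is at most $Cm$. Also
$$\mathbb E\big(\sqrt{N_i}-\sqrt{j/m}\big)^2\le\frac{\operatorname{Var}N_i}{j/m}\le1.$$
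This proves (14).

At a frozen state, the non-Gaussian part of $F_k$ is the image of $\xi_ke_{I_k}$ under a fixed linear map of norm at most $sC_\rho$. The Gaussian part is independent of it. Hence $\varkappa(j)\le\ell\sqrt{\min\{j,S\}}$ when $c_\rho$ is small enough.

*Part (iii).* Put $\lambda=1-\rho\eta$, and define
$$W_0=0,\qquad W_{k+1}=\lambda W_k+\gamma\eta+(1-\gamma)\sqrt\eta\,G_k.$$
The bound on $\operatorname{Var}W_n$ is clear. For $k\le n$ we have $\lambda^k\ge1-\rho$ and
$$X_k-(W_k,0)=r\sum_{l<k}\lambda^{k-1-l}\xi_l\nabla g_{I_l}(X_l).\tag{15}$$
The summands are orthogonal, so $\|X_k-(W_k,0)\|\le C_\rho r\sqrt k\le C_\rho s$.

The cells are the cubes $\ell(j+[-\frac12,\frac12)^q)$ for $j\in\mathbb Z^q$. Call step $k$ *good* if $|W_k/\ell-j|_\infty\le\frac12-\rho$ for some $j\in\mathcal J$. In that case put $a_k=e_j\otimes e_{I_k}$, and otherwise put $a_k=0$. Define
$$Y=\sum_{k<n}\xi_ka_k.$$
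The signs are independent of the vectors $a_k$. Thus $Y$ is sign-symmetric and $\|Y\|^2\le n$.

Let $p_k$ be the probability that step $k$ is not good. We claim that $\sum_{k<n}p_k\le25\rho n$.

- For $\gamma=1$, we have $0\le W_k\le1$, and $W_k/\ell$ increases by between $1/(2S)$ and $1/S$ at each step. At most $4n/S$ half-integers are approached within $\rho$. Each accounts for at most $4\rho S+1\le5\rho S$ steps.
- For $\gamma=0$, a coordinate of $W_k/\ell$ is zero or has a symmetric unimodal density $f$. It lies within $\rho$ of a half-integer with probability at most $4\rho\sum_{j\ge0}f(j+\frac14)\le8\rho$. Also $\mathbb P(|W_k|_\infty>1/\rho)\le3\rho^2$. Hence $p_k\le24\rho+3\rho^2\le25\rho$.

By (13) and the bound following (15),
$$\big\|\lambda^{n-1-l}\nabla g_{I_l}(X_l)-(0,a_l)\big\|\le C_\rho^2s/\ell+\rho+\sqrt{p_l}\le2\rho+\sqrt{p_l}.$$
Using (15) and orthogonality again, we get
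$$\|X_n-(W_n,rY)\|^2\le r^2n(8\rho^2+50\rho)\le51\rho\,r^2n.$$

Finally, fix $k<n$. The expected number of other indices $l<n$ for which $W_l$ and $W_k$ share a cell is at most $2S$. For $\gamma=1$ this follows from the speed of $W_k$. For $\gamma=0$, condition on the earlier of the two positions. The later one is then Gaussian, with variance at least $|k-l|\eta/2$ in each coordinate. Since $\ell^2=S\eta$, the expected number is at most
$$2\sum_{u\ge1}\min\Big\{1,\Big(\frac{S}{\pi u}\Big)^{3/2}\Big\}\le\frac{6S}{\pi}\le2S.$$
The indices $I_l$ are independent of the positions. So another step has both the same cell and the same index as step $k$ with probability at most $2S/m=\frac12$. Each good step without such a collision gives its own nonzero coordinate of $Y$. Therefore $\mathbb E|Y|_0\ge n(\frac12-25\rho)\ge n/4$. ∎

**Proof of Theorem 3.** Since $n\eta\le1$ and $L\sqrt{n\eta}\le\frac1{10}$, the process $t\mapsto\tilde Z_{n\eta t}$ is a $\frac1{10}$-diffusion. Apply Lemma 1 to the pair $(W_n,Y)$ from Lemma 2.

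For $\gamma=1$, take $K=1$. For $\gamma=0$, take $K=\lceil3/s^2\rceil$. Then $\operatorname{Var}W_n\le3n\eta\le Kr^2n$, and the hypothesis on $n$ gives $3K\log K\le n/8$ when $c$ is small. In both cases,
$$\mathcal W_2(X_n,\tilde Z_{n\eta})\ge\big(c_0-\sqrt{51\rho}\big)r\sqrt n\ge\tfrac12c_0c_\rho\sqrt{n\eta}\ \eta^{\gamma/2}\ell.\qquad∎$$

### B.5 Proofs of Theorem 4 and the Corollaries

**Proof of Theorem 4.** The upper bound is Theorem 1 with the window (5). The remaining term $\eta^{(1+\gamma)/2}$ is at most $\eta^{\min\{\theta_*,1\}}$.

For (b), the window (5) tends to infinity as $\eta\to0$, so the chain (4) is defined. It satisfies Assumption 1 by Lemma 2(i). If $\gamma=0$, then
$$\ell^{-2}\log(2/\ell)=O\big(\eta^{-(1+\beta)/2}\log(1/\eta)\big)=o(1/\eta).$$
Theorem 3 therefore applies for small $\eta$ and gives (b).

For the lower bound in (a), take $n=\lfloor1/\eta\rfloor$. The diffusion (2) of the chain (4) is a $\frac1{10}$-diffusion. So (b) gives $c\eta^{\theta_*}$, except when $\gamma=0$ and $\beta=1$.

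In that case $\theta_*=\frac12$, and we use a bounded version of Example 1.7 of Flint and Lyons (2015). In $\mathbb R^2$, let $|x_0|=1$, $b=0$ and $F_k(x)=G_kx^\perp/\max\{1,|x|\}$, with scalar standard normal $G_k$. Then $\varkappa=0$, and
$$|Z_t|^2=1+t,\qquad|X_n|^2=1+\eta\sum_{k<n}G_k^2.$$
The classical CLT and Fatou's lemma give $\mathcal W_2(X_n,Z_{n\eta})\ge\big\||X_n|-\sqrt{1+n\eta}\big\|\ge c\sqrt\eta$ for small $\eta$.

The other two terms come from noiseless chains on the line. Taking $b=0$ and $\delta_k=\eta^\alpha$ gives error at least $\eta^\alpha/2$. Taking $b(x)=x$ and $x_0=1$, without bias, gives error $e^{n\eta}-(1+\eta)^n\ge c\eta$. ∎

**Proof of Corollary 1.** Take $N$ copies of the chain (4) with the window (5). Let them share $(\xi_k,I_k)$ and have independent $G_k$. Multiply the joint state by $N^{-1/2}$. This preserves the Lipschitz constants, $|b(0)|$ and the bound on $\operatorname{Tr}\sigma^2$.

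Each block of the resulting diffusion has the law of the original diffusion multiplied by $N^{-1/2}$. Under any coupling, the squared distances of the blocks add. So the lower bound $c\eta^{\theta_*}$ is preserved.

Now add independent noise $\mathcal N(0,\sigma_0^2\mathrm{Id})$ to $F_k$. By synchronous coupling, this changes both laws by $O(\sigma_0\sqrt d)$. That is negligible if $\sigma_0$ is chosen small after $N$.

The noise has the form $s\Gamma(x)\xi_ke_{I_k}$ plus an independent Gaussian vector, with $|\Gamma(x)|_{\rm op}\le C_\rho$. Its covariance satisfies
$$\frac{s^2}m\Gamma\Gamma^{\mathrm T}+\sigma_0^2\mathrm{Id}\preceq\sigma^2\preceq\Big(\frac{C_\rho^2s^2}m+\frac1N+\sigma_0^2\Big)\mathrm{Id}.$$
For large $N$ and small $\sigma_0$, we can thus take $\sigma_1=C\ell/\sqrt m$. The left inequality gives $|\sigma^{-1}s\Gamma|_{\rm op}\le\sqrt m$. By (14), the sums of $\epsilon_k=\sigma^{-1}F_k$ stay within $Cm$ of the corresponding Gaussian vectors. So we can take $M_\epsilon=Cm\eta^{-\beta/2}$, and then
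$$\sigma_1M_\epsilon\le C\ell\sqrt S\,\eta^{-\beta/2}\le C.\qquad∎$$

**Proof of Corollary 2.** For each large $i$, take the pair $(b,F)$ from (4) and (5) with $\beta=0$ and stepsize $2^{-i}$. Dilate its state space by $1/i$. Form the orthogonal sum of these systems with independent noises.

Dilation preserves Lipschitz constants, and it multiplies $|b(0)|$, $\|F\|$ and $\varkappa$ by $1/i$. Squared $\mathcal W_2$-distances add over products. Since $4\sum_ii^{-2}<9$, Assumption 1 holds with $\beta=0$ and $M=3$ for every stepsize.

Applying Theorem 1 to each block and summing gives the upper bound. At stepsize $\eta=2^{-i}$, the $i$-th block alone contributes $c\eta^{\theta_*}/i$ by Theorem 4(b). ∎
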